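\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sumkt}{\sum_{k\in\mathcal K}\sum_{t\in\mathcal T_k}}

\title{A Short Proof of the Learning-Rate Bound\\ for Unstable Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent can fit an unstable linear system under the squared-error loss
only with a learning rate that is exponentially small in the sampling times.
Nar, Xue and Dai made this precise with a bound that holds for almost every
initialization. We give a short and elementary proof of their theorem. The
exponential factor comes from a perturbation that commutes with the system
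matrix, so no series has to be expanded. The statement about almost every
initialization comes from one cone inequality and the fact that the ranks of the
iterates of the algorithm stabilize. The proof covers every learning rate, and it
uses neither a stable manifold theorem nor invertibility of the gradient step.
\end{abstract}

\section{Introduction}

A linear dynamical model is often identified by running gradient descent on the
difference between its outputs and the observed ones. When the system has a
growing mode, a small change in the parameters has a large effect on late outputs,
and the algorithm must take very small steps. The main theorem of
\citet[Theorem~1]{nar2020} turns this observation into an explicit bound on the
learning rate. Any proof of it has two tasks:
\begin{enumerate}
\item It must show that the loss is sharply curved at every exact fit. This
involves the derivative of the matrix exponential, which in a general direction
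is a double series of noncommuting terms.
\item It must show that almost no initialization leads to a fit that is too sharp.
Local instability does not suffice for this. The fits form a continuum, and a
gradient step with a large learning rate may send a set of positive measure into
a null set.
\end{enumerate}
In this work, we carry out both tasks with linear algebra, Fubini's theorem, and
the fact that a nonzero analytic function vanishes only on a null set.

\subsection{Our contributions}

\begin{enumerate}
\item We reduce the first task to the identity $e^{X+Z}=e^Xe^Z$ for commuting
matrices. If the instability principle quoted in the original proof is taken for
granted, the theorem then follows from the three displays
\eqref{eq:linearization}--\eqref{eq:curvature}.
\item We prove that principle, in its global form, for every analytic loss and
every learning rate (Lemma~\ref{lem:avoid}). The usual argument constructs a
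center-stable manifold and then verifies that preimages of null sets are null.
A cone inequality replaces the construction, and a comparison of two ranks makes
the verification unnecessary.
\end{enumerate}
We also derive the companion bound for the time-weighted logarithmic loss. That
loss is not twice differentiable, so it needs one additional argument.

\subsection{Related works}

\citet{nar2020} follow the Lyapunov approach of \citet{nar2018}. They quote the
instability principle, split the linearized algorithm into blocks, and prove a
lemma on the Hessian of a sum of squares. They then expand the gradient of each
output coordinate in a double series and sum it against a rank-one matrix built
from eigenvectors. Both bounds in this paper are theirs, and so is the choice of
that matrix. We also use the same Hessian identity, which is the product rule.
The derivative of the exponential in a commuting direction is standard
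\citep{higham2008}.

Avoidance of unstable fixed points is usually deduced from the center-stable
manifold theorem \citep{lee2016}. The countable covering that handles non-isolated
points, which we reuse, comes from \citet{panageas2017}. For sharp minima,
\citet{ahn2022} assume that preimages of null sets under the gradient step are
null. \citet{musat2025}, \citet{bolte2025} and \citet{craciun2025} establish this
property for broad classes of losses, after excluding an exceptional set of
learning rates.

Invariant cones are a classical tool of hyperbolic dynamics. The closest use to
ours is by \citet[Appendix~A.2]{fang2026}, who treat linear networks by combining
a cone argument with a proof that preimages of null sets are null. Step~1 of our
Lemma~\ref{lem:avoid} is this cone argument. Step~3 is modeled on the
stabilization of the ranges of the powers of a matrix in Fitting's lemma. We are
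not aware of an earlier use of it for avoidance of unstable points.

\section{Problem Formulation}

Let $\mathcal K$ be a finite set of trajectories. Trajectory $k$ is observed at a
finite set of times $\mathcal T_k\subset[0,\infty)$, with observations
$x_k(t)\in\R^m$. The model predicts $Ce^{At}s_k$, where $A\in\R^{n\times n}$,
$C\in\R^{m\times n}$ and $s_k\in\R^n$. We collect the entries of these parameters
in a vector $w=(A,C,\{s_k\}_{k\in\mathcal K})\in\R^d$. For a loss $L$ and a
learning rate $\delta>0$, gradient descent iterates the map
\[ G(w)=w-\delta\nabla L(w). \]
We write $G^i$ for the $i$-th iterate, $D$ for the derivative, and $\|\cdot\|$ for
the Euclidean norm and the operator norm it induces. A null set is a set of
Lebesgue measure zero, and $1/0$ is read as $\infty$.

An \emph{exact fit} is a point $\hat w=(\hat A,\hat C,\{\hat s_k\}_{k\in\mathcal K})$
with $\hat Ce^{\hat At}\hat s_k=x_k(t)$ for all $k\in\mathcal K$ and
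$t\in\mathcal T_k$. Given an eigenvalue $\Lambda$ of $\hat A$, we set
\[ \rho=\max\{\|\hat Cu\| : u\in\mathbb C^n,\ \|u\|=1,\ \hat Au=\Lambda u\}. \]

\section{Learning with Squared-Error Loss}

Consider the loss
\begin{equation}\label{eq:square}
L(w)=\sumkt\|Ce^{At}s_k-x_k(t)\|^2 .
\end{equation}

\begin{theorem}[\citealp{nar2020}, Theorem~1]\label{thm:square}
Fix any $\delta>0$. For almost every initialization the following holds. If
gradient descent on \eqref{eq:square} converges to an exact fit
$(\hat A,\hat C,\{\hat s_k\}_{k\in\mathcal K})$, then
\[ \delta\le\frac{1}{\lambda_{\min}(W)},\qquad
W=\rho^2\sumkt t^2e^{2\re(\Lambda)t}\,\hat s_k\hat s_k^\top, \]
for every eigenvalue $\Lambda$ of $\hat A$, and in particular for one with the
largest real part.
\end{theorem}
\begin{proof}
The complete argument is in Appendix~\ref{app:square}.
\end{proof}

One null set serves all exact fits, so the limit may depend on the initialization.
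The eigenvalue may be complex, and $\hat A$ need not be diagonalizable.

\begin{remark}
The original statement is $\delta\le2/\lambda_{\min}(W)$, which follows at once.
The factor $2$ is a matter of normalization. The original proof works with $L/2$,
and for that loss Theorem~\ref{thm:square}, applied with learning rate $\delta/2$,
gives exactly the constant $2$.
\end{remark}

\section{Learning with Time-Weighted Logarithmic Loss}

Now let all sampling times be positive. For $\epsilon>0$, put
$F_\epsilon(\xi)=\operatorname{sign}(\xi)\log(1+|\xi|/\epsilon)$, and apply this
function to vectors entrywise. The loss proposed by \citet{nar2020} is
\begin{equation}\label{eq:log}
L(w)=\sumkt\frac1{t^2}\,\|F_\epsilon(Ce^{At}s_k)-F_\epsilon(x_k(t))\|^2 .
\end{equation}

\begin{theorem}[\citealp{nar2020}, Theorem~2]\label{thm:log}
Theorem~\ref{thm:square} holds for the loss \eqref{eq:log} with $W$ replaced by
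\[ W_\epsilon=\sumkt
\frac{\rho^2e^{2\re(\Lambda)t}}{(\|\hat Ce^{\hat At}\hat s_k\|_\infty+\epsilon)^2}\,
\hat s_k\hat s_k^\top . \]
\end{theorem}
\begin{proof}
Appendix~\ref{app:log} gives the necessary changes.
\end{proof}

\section{Discussion}

\noindent\textbf{Origin of the weights.} The perturbation used in the proof changes
the output at time $t$ at a rate proportional to $te^{\Lambda t}$, just as for a
scalar system. In \eqref{eq:log}, the time weight cancels the factor $t$, and the
logarithm divides the exponential by the size of the output.

\medskip
\noindent\textbf{Singular gradient steps.} Preimages of null sets need not be null
in this family of problems. Suppose that $C=I$ is held fixed, as in
\citet[Corollary~1]{nar2020}, and that one trajectory is observed only at $t=0$.
With $\delta=1/2$, one step on \eqref{eq:square} sets $s_k=x_k(0)$ for that
trajectory, so the whole image of $G$ is null. Lemma~\ref{lem:avoid} applies
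regardless.

\medskip
\noindent\textbf{Role of analyticity.} Lemma~\ref{lem:avoid} uses analyticity only
to know that a derivative has its maximal rank almost everywhere. The lemma is
false for general smooth losses \citep[Remark~6]{musat2025}.

\section{Conclusion}

The learning-rate bound for unstable systems rests on two observations. Along a
commuting direction, the matrix exponential is differentiated like a scalar one.
And once the ranks of the iterates have stabilized, an analytic gradient step
cannot hide an expanding direction from a typical initialization. The second
observation does not depend on the model, so it applies to any analytic
training loss.

\appendix

\section{Proof of Theorem~\ref{thm:square}}\label{app:square}

Write $L=\|r\|^2$, where $r$ stacks the residuals $Ce^{At}s_k-x_k(t)$. Let
$\hat w$ be an exact fit and $J=Dr(\hat w)$. Since $\nabla L=2(Dr)^\top r$ and
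$r(\hat w)=0$,
\begin{equation}\label{eq:linearization}
DG(\hat w)=I-2\delta J^\top J .
\end{equation}
Take unit vectors $u,v\in\mathbb C^n$ with $\hat Au=\Lambda u$,
$\|\hat Cu\|=\rho$ and $v^*\hat A=\Lambda v^*$. The matrix $Y=uv^*$ satisfies
$\hat AY=\Lambda Y=Y\hat A$. Hence $e^{(\hat A+hY)t}=e^{htY}e^{\hat At}$, and
\begin{equation}\label{eq:commute}
\frac{d}{dh}\Big|_{h=0}\hat Ce^{(\hat A+hY)t}\hat s_k
=t\,\hat CYe^{\hat At}\hat s_k
=te^{\Lambda t}(v^*\hat s_k)\,\hat Cu .
\end{equation}
The direction $(Y,0,0)$ has norm one. It may be complex, which is harmless: $r$ is
entire, and the real matrix $J$ has the same norm over $\mathbb C$ as over $\R$,
because $\|Jy\|^2=\|J\re y\|^2+\|J\im y\|^2$. Therefore
\begin{equation}\label{eq:curvature}
\|J\|^2\ge\sumkt\rho^2t^2e^{2\re(\Lambda)t}|v^*\hat s_k|^2
=v^*Wv\ge\lambda_{\min}(W).
\end{equation}
If $\delta\lambda_{\min}(W)>1$, then \eqref{eq:linearization} has an eigenvalue
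below $-1$. Since $L$ is analytic, the next lemma finishes the proof.

\begin{lemma}\label{lem:avoid}
Let $L:\R^d\to\R$ be real-analytic and $\delta>0$. The set of $w$ for which
$G^i(w)$ converges to a point $\hat w$ with $\|DG(\hat w)\|>1$ is null.
\end{lemma}

We use the standard fact that a real-analytic function on a connected open set
either vanishes identically or has a null zero set \citep{mityagin2015}.

\begin{proof}
Let $\hat w$ be a point at which the symmetric matrix $M=DG(\hat w)$ has norm
greater than one. It suffices to find an open ball $B\ni\hat w$ for which the
increasing Borel sets
\[ E_i=\{w: G^l(w)\in B\text{ for all }l\ge i\},\qquad i\ge0, \]
are null. Indeed, countably many of these balls cover all such points, and an
orbit converging to one of the points eventually stays in one of the balls.

\medskip
\noindent\emph{Step 1: an expanding cone.}
Let $P\neq0$ be the orthogonal projection onto the span of the eigenvectors of $M$
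whose eigenvalues exceed one in modulus, and let $Q=I-P$. For some $\eta>0$ and
all $y$, we have $\|PMy\|\ge(1+4\eta)\|Py\|$ and $\|QMy\|\le\|Qy\|$. Choose $B$ so
that $\|DG-M\|\le\eta$ on $B$, and hence
\begin{equation}\label{eq:near}
\|G(a)-G(b)-M(a-b)\|\le\eta\|a-b\|\qquad\text{for all }a,b\in B.
\end{equation}
Consider the nonempty open cone $\Gamma=\{y:\|Py\|>\|Qy\|\}$. If $y\in\Gamma$ and
$\|y'-My\|\le\eta\|y\|$, then $\|y\|\le2\|Py\|$ gives
\[ \|Py'\|\ge(1+2\eta)\|Py\|>\|Qy'\| . \]
Applying this repeatedly along orbits in $B$ shows the following.
\begin{enumerate}
\item[(a)] No two points of $E_0$ differ by a vector in $\Gamma$. Otherwise, by
\eqref{eq:near}, their orbits would separate exponentially while staying in $B$.
\item[(b)] If $a\in E_0$, then $DG^i(a)$ maps $\Gamma$ into $\Gamma$ for every $i$.
\end{enumerate}

\noindent\emph{Step 2: for almost every $w\in E_i$, the range of $DG^i(w)$ misses
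$\Gamma$.}
Since $\Gamma$ is open, it suffices to show that
$S=\{w\in E_i: DG^i(w)y\in\Gamma\}$ is null for each nonzero $y\in\mathbb Q^d$.
If $w\in S$, then $G^i(w+hy)-G^i(w)\in\Gamma$ for all small $h\ne0$, so
$w+hy\notin E_i$ by (a). Thus $S$ meets each line parallel to $y$ in a discrete,
hence countable, set. By Fubini's theorem, $S$ is null.

\medskip
\noindent\emph{Step 3: the ranks stabilize.}
By the chain rule, the integers $\nu_i=\max_w\operatorname{rank}DG^i(w)$ are
nonincreasing. So $\nu_{2i}=\nu_i$ for all large $i$; fix such an $i$. The minors
of $DG^{2i}$ are analytic, so $DG^{2i}(w)$ has rank $\nu_i$ for almost every $w$.
In the factorization
\[ DG^{2i}(w)=DG^i\big(G^i(w)\big)\,DG^i(w), \]
the left factor has rank at most $\nu_i$. For almost every $w$, it therefore has
the same range as $DG^{2i}(w)$. If $w\in E_i$, this range meets $\Gamma$ by (b).
But $E_i\subset E_{2i}$, so by Step~2 it misses $\Gamma$ for almost every
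$w\in E_i$. Hence $E_i$ is null for all large $i$, and so for all $i$.
\end{proof}

\section{Proof of Theorem~\ref{thm:log}}\label{app:log}

Now $r$ stacks the residuals
$t^{-1}\big(F_\epsilon(Ce^{At}s_k)-F_\epsilon(x_k(t))\big)$. Let $\hat w$ be an
exact fit and $J=Dr(\hat w)$. Since $F_\epsilon'(\xi)=1/(|\xi|+\epsilon)$, the
chain rule multiplies each entry of \eqref{eq:commute} by a factor of at least
$t^{-1}(\|\hat Ce^{\hat At}\hat s_k\|_\infty+\epsilon)^{-1}$. As in
\eqref{eq:curvature},
\[ \|J\|^2\ge v^*W_\epsilon v\ge\lambda_{\min}(W_\epsilon). \]
So if $\hat w$ violates the claimed bound, then $M=I-2\delta J^\top J$ has norm
greater than one.

The derivative $Dr$ is locally Lipschitz and $r(\hat w)=0$. As $a,b\to\hat w$, we
thus have
\begin{align*}
\nabla L(a)-\nabla L(b)
&=2Dr(a)^\top\big(r(a)-r(b)\big)+2\big(Dr(a)-Dr(b)\big)^\top r(b)\\
&=2J^\top J(a-b)+o(\|a-b\|).
\end{align*}
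Hence \eqref{eq:near} holds on a small ball $B$. This gives (a), and it gives
Step~2 on any open set where $G^i$ is $C^1$. To conclude that every $E_i$ is null,
it now suffices to show that $G^i$ is a local $C^1$ diffeomorphism almost
everywhere, since the range of its derivative is then $\R^d$.

Let $p_\alpha(w)$ run over the entries of all the predictions $Ce^{At}s_k$. Almost
everywhere, none of them vanishes. On the open set where they have prescribed signs
$\sigma_\alpha\in\{\pm1\}$, the loss equals the function $L_\sigma$ obtained by
replacing $F_\epsilon(p_\alpha)$ with
$\sigma_\alpha\log(1+\sigma_\alpha p_\alpha/\epsilon)$. This function is analytic on
\[ \Omega_\sigma=\{w:\sigma_\alpha p_\alpha(w)>-\epsilon\text{ for all }\alpha\}. \]
The open set $\Omega_\sigma$ is connected, because it contains the subspace $C=0$
and is preserved when $C$ is scaled toward zero. Fix a point with $C=0$, and
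replace $A$ by $A-\theta I$. This multiplies each $p_\alpha$ and its derivatives
by $e^{-\theta t}$, where $t>0$. Since $L_\sigma$ is a fixed smooth function of the
$p_\alpha$ near zero, $\nabla^2L_\sigma\to0$ at these points as $\theta\to\infty$.
So the analytic function $\det(I-\delta\nabla^2L_\sigma)$ is not identically zero,
and its zero set is null.

There are finitely many sign patterns, so $G$ is a local $C^1$ diffeomorphism on an
open set $V$ with null complement. Covering $V$ by countably many open sets on which
$G$ is a diffeomorphism shows that preimages of null sets under $G$ are null.
Almost every orbit therefore stays in $V$, and the chain rule gives the required
property of $G^i$. The countable covering in Lemma~\ref{lem:avoid}, applied to the
exact fits that violate the bound, ends the proof. \hfill$\square$

\section{Alternatives for Initial States}

\citet{nar2020} state their theorems for trainable initial states, as we have done,
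and they comment on two other settings.

\medskip
\noindent\textbf{Fixed initial states.} The direction $(Y,0,0)$ moves only $A$, so
both proofs apply when the $s_k$ are held fixed. In Appendix~\ref{app:log}, one
first discards the trajectories with $s_k=0$, which contribute only constants.
The proof of Theorem~\ref{thm:square} also applies when $C$ is held fixed.

\medskip
\noindent\textbf{Estimated initial states.} Suppose that the $s_k$ are produced by
an estimator with parameters $\phi$, and that a penalty depending only on $\phi$ is
added to \eqref{eq:square}. At an exact fit, the Hessian $H$ of the total loss still
satisfies $y^*Hy=2v^*Wv$ for $y=(Y,0,0)$. So $\|I-\delta H\|>1$ whenever
$\delta\lambda_{\min}(W)>1$. If the estimator and the penalty are analytic in
$\phi$, Lemma~\ref{lem:avoid} then gives Theorem~\ref{thm:square} for every
$\delta>0$. We make no claim for less regular estimators, or for estimators
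combined with \eqref{eq:log}.

\end{document}
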